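# Critical Condition Numbers of Constraint Sampling in the Penalty Method for Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel hyperparameter optimization becomes a single-level problem once every partial derivative of the training loss is required to vanish. The doubly stochastic penalty method enforces these $d$ constraints by sampling them. However, its rate analysis assumes that each constraint is convex, which fails even for logistic regression. In this paper, we ask which ways of sampling the constraints still train the model when the loss is only $\sigma$-strongly convex and $L$-smooth. We prove that every sampling scheme has a critical value of $\kappa=L/\sigma$, and we give an exact formula for it. Below this value small steps converge linearly on every loss, and above it arbitrarily small steps can diverge. The critical value is infinite for independent sampling. As $d$ grows, it tends to $3$ for random reshuffling and to $1$ for the cyclic order. For independent sampling, we also prove that the dimension-free stability threshold of the step size is exactly $2\sigma/L^3$. In high dimension, the best step-size rule needs $\Theta(d\kappa^3\log(1/\varepsilon))$ constraint evaluations, a factor $\kappa$ more than suffices without sampling.

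## Introduction

Hyperparameter optimization minimizes a validation loss subject to the model minimizing a training loss $g$. The penalty method of (Mehra and Hamm 2019) replaces the lower-level problem by the equations $\nabla_v g=0$ and penalizes their squares. This creates one constraint per model parameter. To make each step cheaper, the algorithm DSGPHO of (Shi and Gu 2021) uses only a random constraint, or a small batch of them.

When $g$ is quadratic, the resulting inner loop is a relaxed Kaczmarz method, and sampling is harmless. The constraints may be drawn independently, reshuffled, or visited cyclically, and every step size below $2/L^2$ is stable. It is natural to expect the same for strongly convex losses, since the squared gradient norm still has a single stationary point.

In this paper, we show that this expectation is false and determine what replaces it. The deciding quantity is how well the next constraint can be predicted from the earlier ones. The current iterate carries information about those earlier constraints, so the Hessian there can be correlated with the next one. The resulting bias is of first order in the step size, and a smaller step does not remove it. Table 1 summarizes the results.

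| Constraints per step | Critical $\kappa$ as $d\to\infty$ | Step-size threshold | Constraint evaluations |
|---|---|---|---|
| All | $\infty$ | $2/L^2$ | $O(d\kappa^2\log\frac1\varepsilon)$ |
| One, independent | $\infty$ | $2\sigma/L^3$ | $\Theta(d\kappa^3\log\frac1\varepsilon)$ |
| One, reshuffled | $3$ | $0$ above the critical $\kappa$ | – |
| One, cyclic | $1$ | $0$ above the critical $\kappa$ | – |

Table 1: Worst-case behavior of the inner loop over smooth strongly convex losses in high dimension.

**Contributions**

1. We find the critical condition number of every sampling scheme. Among schemes that use one constraint per step, only independent uniform sampling works for all $\kappa$.
2. We prove that above its critical value, random reshuffling has no safe constant step size at all.
3. For independent sampling, we prove global linear convergence, find the exact step-size threshold, and determine the complexity of the best step-size rule within a factor of four.

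## Related Works

In this section, we review the guarantees that apply to sampled constraints.

The rate of (Shi and Gu 2021) builds on (Xu 2020) and requires every partial derivative of $g$ to be convex. We do not make this assumption. For linear systems, the Kaczmarz method converges at every condition number, under both independent sampling (Strohmer and Vershynin 2009) and reshuffling (Han and Xie 2024). Nonlinear versions have been analyzed under a tangential cone condition (Wang et al. 2022; Zhang and Li 2022), star-convexity (Yuan, Lazaric, and Gower 2022), or an aiming condition (Liu et al. 2023). We need none of these.

The closest result is that of (Oymak and Soltanolkotabi 2019) on nonlinear least squares with a well-conditioned Jacobian. In terms of $\sigma$ and $L$, it gives at best $O(d\kappa^4\log(1/\varepsilon))$ independent samples. It also needs either a nearly constant Jacobian or a step that shrinks with the initial residual. The Polyak–Łojasiewicz analysis of (Bassily, Belkin, and Ma 2018) gives the same exponent at best. For gradient systems, we lower the exponent to three, remove the extra conditions, and show that three is optimal for this iteration.

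Reshuffling does not always beat independent sampling (De Sa 2020; Safran and Shamir 2021). Those results compare rates, whereas ours separates convergence from divergence. Our constructions use a standard logarithmic cutoff and the resisting-oracle idea of (Nemirovski and Yudin 1983). Local changes of the Hessian were also used against second-order methods by (Arjevani and Shamir 2017).

## Preliminaries

In this section, we introduce the iteration and the sampling schemes.

### Penalty Method

Fix the hyperparameters, and write $c=\nabla g$ and $H=\nabla^2g$ for the derivatives in $v\in\mathbb R^d$, where $d\ge2$. Let $f$ be the validation loss, $\mu$ the penalty parameter and $z$ the multipliers. DSGPHO draws an index $j$ and sets

$$v^{t+1}=v^t-\eta_v\big(\tilde\nabla_vf+(\mu c_j+z_j)He_j\big).\tag{1}$$

The multipliers only replace $g$ by $g+z^\top v/\mu$, which has the same Hessian, so we absorb them into $g$. With $\eta=\eta_v\mu$, the validation term has relative weight $1/\mu$. Omitting it and allowing a batch $S_t$ of constraints gives

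$$v^{t+1}=v^t-\eta\,H(v^t)P_{S_t}c(v^t),\tag{2}$$

where $P_S$ projects onto the coordinates in $S$. This is exactly the inner loop when $\nabla_vf=0$, so counterexamples for (2) apply to that loop. Theorem 3 restores the validation term.

For $0<\sigma<L$, let $\mathcal G$ be the class of $C^2$ functions with $\sigma I\preceq H\preceq LI$. We write $G=g-\min g$ and $\theta=\mathbf 1/\sqrt d$, and use $\odot$ for the entrywise product.

### Sampling Schemes

A *scheme* is the law of a sequence of nonempty sets $S_0,\dots,S_{K-1}$ in which each index appears once in expectation. This sequence is an *epoch*, and epochs are repeated independently. *Reshuffling* splits a uniformly random permutation into $K\ge2$ equal batches.

## Proposed Criterion

In this section, we give a single number that decides whether a scheme is safe.

**Definition 1.** Let $p_t\in\mathbb R^d$ have entries $\Pr(j\in S_t\mid S_0,\dots,S_{t-1})$. The *predictability* and the *critical condition number* of the scheme are

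$$A=\max_{\|x\|=1}\sum_{t=0}^{K-1}\mathbb E\|p_t\odot x\|,\qquad \kappa^*=\frac{A+1}{A-1}.$$

Since $\mathbb E\sum_tp_t=\mathbf 1$, we have $A\ge1$. We set $\kappa^*=\infty$ when $A=1$.

**Theorem 1.** *Fix any scheme.*

*(a) If $\kappa<\kappa^*$, then $\beta=\frac{L+\sigma}2-A\frac{L-\sigma}2$ is positive. For every $g\in\mathcal G$, every $v^0$ and every $0<\eta\le\beta/(16K^2L^3)$,*
$$\mathbb E\,G(v^{sK})\le(1-\eta\beta\sigma)^s\,G(v^0).$$

*(b) If $\kappa>\kappa^*$, there is $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$ and $\delta\in(0,1)$, there is a $C^\infty$ loss $g\in\mathcal G$ on which the iterates from $v^0=\mathbf 1$ diverge exponentially with probability at least $1-\delta$.*

**Corollary 1.**

1. *A scheme with one constraint per step has $\kappa^*=\infty$ if and only if its indices are independent and uniform.*
2. *Reshuffling has $A=K^{-1/2}\sum_{k=1}^Kk^{-1/2}$. Hence $\kappa^*>3$, and $\kappa^*\to3$ as $K\to\infty$. No scheme that partitions the constraints into $K$ equal batches has a larger $\kappa^*$.*
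3. *The cyclic order has $\kappa^*=(\sqrt d+1)/(\sqrt d-1)$.*

For example, reshuffling has $\kappa^*\approx10.66$ with two batches and $\kappa^*\approx3.49$ with fifty. Larger steps do not help.

**Theorem 2.** *Consider reshuffling with $\kappa>\kappa^*$. For every $\eta>0$, there is a $C^\infty$ loss $g\in\mathcal G$ on which $\mathbb E\,G(v^{sK})$ grows exponentially in $s$ from $v^0=\mathbf 1$.*

**Remark 1.** The counterexamples depend on $\eta$, so they do not exclude steps tuned to a particular loss and starting point. However, a Lipschitz bound on the Hessian does not restore a rate that is uniform in the starting point. Over a finite horizon, our losses are compactly supported smooth perturbations of quadratics. Replacing $g(v)$ by $R^2g(v/R)$ scales the trajectories by $R$ and divides the third derivatives by $R$.

## Convergence Analysis

In this section, we determine the cost of independent sampling. The upper bound uses the training loss, rather than the penalty, as the Lyapunov function. All proofs are in the appendix.

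**Theorem 3.** *Let the $S_t$ be independent uniform subsets of size $b$. Put $p=\frac{b-1}{d-1}$ and $\kappa_b=p+(1-p)\kappa$. For every $g\in\mathcal G$ and $0<\eta<2/(L^2\kappa_b)$,*
$$\mathbb E\,G(v^T)\le\Big(1-\frac bd\,\eta\sigma^2(2-\eta L^2\kappa_b)\Big)^TG(v^0).$$
*For iteration (1), suppose that $\tilde\nabla_vf$ has conditional second moment at most $B^2$ and that $\eta=\sigma/(2L^3)$. Then*
$$\mathbb E\,G(v^T)\le\Big(1-\frac1{4d\kappa^3}\Big)^TG(v^0)+\frac{4d^2B^2}{\sigma^3\mu^2}.$$

The full penalty gradient therefore allows every $\eta<2/L^2$, and it reduces $G$ by a factor $\varepsilon$ with $O(d\kappa^2\log(1/\varepsilon))$ constraint evaluations. A single sampled constraint allows $\eta<2\sigma/L^3$, and $\lceil d\kappa^3\log(1/\varepsilon)\rceil$ evaluations suffice. We now show that both losses of a factor $\kappa$ are real.

A *step-size rule* chooses $\eta_t\ge0$ before the $t$-th index is drawn. It may be any function of the earlier indices, the iterates $v^0,\dots,v^t$, and the values of $g$, $c$ and $H$ at those iterates.

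**Theorem 4.** *Let one constraint be drawn independently and uniformly at each step.*

*(a) Let $\eta>2\sigma/L^3$. For all sufficiently large $d$ and every $\delta\in(0,1)$, there is a $C^\infty$ loss $g\in\mathcal G$ on which the iterates from $\mathbf 1$ diverge exponentially with probability at least $1-\delta$.*

*(b) There is $d_0(\kappa)$ such that the following holds for $d\ge d_0(\kappa)$. For every step-size rule and every $T$, some $C^\infty$ loss $g\in\mathcal G$ and some $v^0$ satisfy*
$$\mathbb E\,G(v^T)\ge e^{-4T/(d\kappa^3)}\,G(v^0)>0.$$

The losses in Theorem 4 are built around a starting point. Up to a constant factor, the same threshold appears for one ordinary loss in the plane, from every distant starting point.

Let $h$ be a smoothed Huber function. That is, $h$ is even and $C^\infty$, equals $r^2/2$ near zero, has $0\le h''\le1$, and has $h'=1$ on $[2,\infty)$.

**Theorem 5.** *Let $d=2$, $\ell=L-\sigma$ and*
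$$g(v)=\tfrac\sigma2\|v\|^2+\ell\big(h(\|v\|)+\tfrac12\theta^\top v\big).$$
*Draw single constraints independently and uniformly, with $2^{18}\sigma/L^3\le\eta\le2/L^2$. Whenever $\|v^0\|\ge3$,*
$$\Pr\Big(\min_{t\le T}\|c(v^t)\|<\ell/2\Big)\le(T+1)e^{-\kappa/16}.$$

**Remark 2.** Take $\eta=1/L^2$ and $\kappa$ large. On this loss the full penalty gradient converges in polynomially many steps, while sampling one of the two constraints needs exponentially many.

## Conclusion

In this paper, we determined when sampled stationarity constraints train a strongly convex lower-level model. Any predictability in the sampling order imposes a finite limit on the condition number. Independent sampling removes this limit, at a worst-case cost of a factor $\kappa$ over the full penalty gradient. Our results concern the inner loop and do not analyze the hyperparameter updates. The boundary case $\kappa=\kappa^*$ and the factor of four in Theorem 4(b) remain open.

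## Appendix

We use two standard inequalities for $g\in\mathcal G$:

$$g(v+y)\le g(v)+c^\top y+\tfrac L2\|y\|^2,\qquad \|c\|^2\ge2\sigma G.\tag{3}$$

We also use Ville's inequality: a nonnegative supermartingale $M_t$ exceeds $M_0/\delta$ at some time with probability at most $\delta$.

### Prescribing Hessians

**Lemma 1.** *Let $X\subset\mathbb R^d\setminus\{0\}$ have finitely many points in each bounded set. Let $Q$ and $H_x$, for $x\in X$, be symmetric matrices with spectra in $(\sigma,L)$. Then there is a $C^\infty$ function $g\in\mathcal G$ with $\min g=g(0)=0$ such that, for all $x\in X$,*
$$g(x)=\tfrac12x^\top Qx,\qquad c(x)=Qx,\qquad H(x)=H_x.$$

*Proof.* Choose disjoint closed balls of radii $r_x\le1$ around the points of $X$, none containing $0$. They form a locally finite family. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $y=v-x$, put $\zeta(y)=\chi(\epsilon_x\log(\|y\|/r_x))$, where $0<\epsilon_x\le1$ and $\zeta(0)=1$. Then $\|\nabla\zeta\|\le C\epsilon_x/\|y\|$ and $\|\nabla^2\zeta\|\le C\epsilon_x/\|y\|^2$.

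Start from $\frac12v^\top Qv$ and add $\frac12\zeta(y)\,y^\top(H_x-Q)y$ for each $x$. The result is smooth and has the required data on $X$. In the ball around $x$, its Hessian is $(1-\zeta)Q+\zeta H_x+O(\epsilon_xL)$, which has spectrum in $(\sigma,L)$ when $\epsilon_x$ is small. Finally, $g$ is unchanged near $0$. ∎

In each construction below, we first study the *model process*, which is (2) run with $c(v)=Qv$ and prescribed Hessians $H_v$. On the loss given by Lemma 1, the true iteration agrees with the model process as long as the latter stays in $X$.

### Proof of Theorem 1(a)

The inequality $\beta>0$ is a rearrangement of $\kappa<\kappa^*$. Since $A\ge1$, we have $\beta\le\sigma$, and so $\gamma:=\eta L^2\le1/(16K)$.

Consider one epoch, with gradients $c^t$ and Hessians $H_t$, and write $c=c^0$. We have $\|c^{t+1}-c^t\|\le\gamma\|c^t\|$. Hence $\|c^t\|\le2\|c\|$ and $\|c^t-c\|\le2\gamma K\|c\|$. Applying (3) and replacing $c^t$ by $c$ in the linear term gives

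$$g(v^{t+1})\le g(v^t)-\eta\,c^\top H_tP_{S_t}c+8\eta^2L^3K\|c\|^2.$$

The matrix $H_t$ is determined before $S_t$ is drawn, and $\|H_t-\frac{L+\sigma}2I\|\le\frac{L-\sigma}2$. The conditional mean of $c^\top H_tP_{S_t}c$ is therefore at least

$$\tfrac{L+\sigma}2\,c^\top(p_t\odot c)-\tfrac{L-\sigma}2\,\|c\|\,\|p_t\odot c\|.$$

The expected sum of these terms over the epoch is at least $\beta\|c\|^2$. Thus

$$\mathbb E\,G(v^K)\le G(v^0)-\eta(\beta-8\eta L^3K^2)\|c\|^2\le(1-\eta\beta\sigma)G(v^0).$$

Iterating over epochs proves the claim. ∎

### Proof of Theorem 1(b)

**Parameters.** Let $A(x)$ denote the sum in Definition 1. The hypothesis says that $1-1/\kappa>2/(1+A)$. The function $A(x)$ is continuous and depends only on the absolute values of the entries of $x$. We can therefore choose a unit vector $x$ with positive entries, a number $\lambda<L$, and $0<\tau_0<\tau_1<1$ such that

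$$\lambda(1-\tau_1)>\sigma,\qquad \alpha:=\tau_0\,\frac{1+A(x)}2-1>0.$$

Take any $\lambda_0\in(\sigma,L)$, put $Q=\lambda_0I$, and assume that $\gamma:=\eta\lambda\lambda_0<1$.

**The model process.** At step $t$ of an epoch, set

$$y_t=\frac{p_t\odot x}{\|p_t\odot x\|},\qquad n_t=\frac{x+y_t}{\|x+y_t\|}.$$

Prescribe the Hessian $\lambda(I-\tau n_tn_t^\top)$, where $\tau\in[\tau_0,\tau_1]$. The step becomes

$$v^+=v-\gamma P_Sv+\gamma\tau\,n_tn_t^\top P_Sv.\tag{4}$$

It satisfies $v^+\ge(1-\gamma)v$ entrywise, so all iterates from $\mathbf 1$ are positive.

The prescribed Hessian must be a function of the point, so different histories must lead to different points. Process the possible histories in order of length, choosing $\tau$ separately for each. Every child (4) is a nonconstant affine function of $\tau$. The difference between two children of the same history is affine in $\tau$ and nonzero at $\tau=0$. Thus all but finitely many values of $\tau$ make the children distinct from each other and from all earlier points. Choose such a value.

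**Growth.** Let $N=\mathbb E\sum_tn_tn_t^\top P_{S_t}$. All entries of $N$ are positive. Since $\langle n_t,y_t\rangle n_t=(x+y_t)/2$,

$$Nx=\tfrac12\,\mathbb E\sum_t\big(\|p_t\odot x\|\,x+p_t\odot x\big)=\frac{1+A(x)}2\,x.$$

By the Perron–Frobenius theorem, $N$ has a positive left eigenvector $w$ with the same eigenvalue. Put $W_s=w^\top v^{sK}$, which is comparable to $\|v^{sK}\|$ because the iterates are positive.

Expand the product of the $K$ steps (4), using $\tau\ge\tau_0$ and $\mathbb E\sum_tP_{S_t}=I$. Conditionally on the past,

$$\frac{W_{s+1}}{W_s}=1+O(\gamma),\qquad \mathbb E\,\frac{W_{s+1}}{W_s}\ge1+\alpha\gamma-O(\gamma^2),$$

with constants independent of $\gamma$ and of the history. For small $\gamma$ this gives $\mathbb E[W_s/W_{s+1}]\le1-\alpha\gamma/2=:1/\rho$. So $\rho^s/W_s$ is a supermartingale, and with probability at least $1-\delta$,

$$W_s\ge\delta\rho^sW_0\tag{5}$$

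holds for every $s$.

**Realization.** Let $X$ consist of all points at which a step is taken in an epoch $s$ whose starting point satisfies (5). Each $s$ contributes finitely many points, and these satisfy $w^\top v\ge(1-\gamma)^K\delta\rho^sW_0$. Hence Lemma 1 applies. On the event that (5) holds for all $s$, the true iteration equals the model process and diverges exponentially. ∎

### Proof of Corollary 1

By Cauchy–Schwarz, $\|p_t\odot\theta\|\ge\mathbf 1^\top p_t/d$, with equality only when $p_t$ is a multiple of $\mathbf 1$. Hence $A=1$ forces every $p_t$ to be such a multiple almost surely, and the converse is immediate. This proves part 1.

For reshuffling, suppose that $k$ batches remain, with union $R$. Then $p_t=\mathbf 1_R/k$. For a unit vector $x$, Jensen's inequality gives $\mathbb E\|p_t\odot x\|\le k^{-1}\sqrt{k/K}$, with equality at $x=\theta$. This gives the formula for $A$, which is less than $2$ and tends to $2$. For any other partition scheme, $p_t$ has total mass $d/K$ on at most $kd/K$ indices, so $\|p_t\odot\theta\|\ge(kK)^{-1/2}$. This proves part 2.

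For the cyclic order, $A(x)=\|x\|_1$, so $A=\sqrt d$. ∎

### Proof of Theorem 2

If $\eta>2/L^2$, take $g=\frac L2\|v\|^2$. Otherwise, use the model process (4) with $x=\theta$ and $\lambda_0=L/2$. This choice is allowed because $\kappa>3$, and it gives $\gamma<1$. Put $W_s=\mathbf 1^\top v^{sK}$ and condition on the start of epoch $s$.

When $k$ batches remain, every remaining index $j$ satisfies $(n_t)_j\,\mathbf 1^\top n_t=\frac12(1+\sqrt{K/k})$. The step therefore changes $\mathbf 1^\top v$ by at least

$$\gamma\, b_k\sum_{j\in S}v_j,\qquad b_k=\frac{\tau_0}2\Big(1+\sqrt{K/k}\Big)-1.$$

The numbers $b_k$ are nonincreasing in $k$, and their average is $\alpha$.

Let $m_k$ be the expectation of $\sum_{j\in S}v_j$ at this step. It equals $1/k$ times the expected sum of the remaining coordinates. Coordinates outside $S$ only increase under (4), so $m_{k-1}\ge m_k$. Also $m_K=W_s/K$. Chebyshev's sum inequality now gives

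$$\mathbb E\,W_{s+1}-W_s\ge\gamma\sum_kb_km_k\ge\gamma\alpha\sum_km_k\ge\gamma\alpha W_s.$$

Thus $W_s/\rho^s$ is a submartingale for $\rho=1+\gamma\alpha$.

Realize the process as in the proof of Theorem 1(b), with this $\rho$, with $w=\mathbf 1$ and with $\delta=1/2$. Let $s_*$ be the first epoch at which (5) fails. Optional stopping gives

$$W_0\le\rho^{-s}\,\mathbb E[W_s;\,s_*>s]+W_0/2.$$

On the event $s_*>s$, the true and model iterates agree through time $sK$. Since $G(v)\ge\frac\sigma{2d}(\mathbf 1^\top v)^2$, we obtain $\mathbb E\,G(v^{sK})\ge\frac\sigma{8d}\rho^{2s}W_0^2$. ∎

### Proof of Theorem 3

We have $\mathbb E P_S=\frac bdI$ and

$$\mathbb E\|HP_Sc\|^2=\frac bd\Big[(1-p)\sum_jc_j^2\|He_j\|^2+p\|Hc\|^2\Big]\le\frac bd\,L\kappa_b\,c^\top Hc.$$

Here we used $L^2\|c\|^2\le L\kappa\,c^\top Hc$ and $\|Hc\|^2\le L\,c^\top Hc$. By (3),

$$\mathbb E\,G(v^+)\le G(v)-\frac{\eta b}d\Big(1-\frac{\eta L^2\kappa_b}2\Big)c^\top Hc.$$

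Since $c^\top Hc\ge2\sigma^2G$, the first claim follows.

For iteration (1), inequality (3) gives

$$\mathbb E\,G(v^+)\le G(v)-\frac{\eta\sigma}d\|c\|^2+\frac{\eta B}\mu\|c\|+L\eta^2\Big(\frac{L^2}d\|c\|^2+\frac{B^2}{\mu^2}\Big).$$

We have $\eta L^3=\sigma/2$, $L\eta\le d/\sigma$ and $\frac B\mu\|c\|\le\frac\sigma{4d}\|c\|^2+\frac{dB^2}{\sigma\mu^2}$. Therefore

$$\mathbb E\,G(v^+)\le\Big(1-\frac{\eta\sigma^2}{2d}\Big)G(v)+\frac{2\eta dB^2}{\sigma\mu^2}.$$

Unrolling this recursion proves the second claim. ∎

### Proof of Theorem 4

The Euclidean norm is a poor potential here, because sampling noise vanishes when the gradient concentrates on one coordinate. We use an $\ell_a$ norm with $a$ slightly below $2$, which grows when such a coordinate is spread out.

**Lemma 2.** *Let $\tau,\xi\in(0,1)$. Put $q=2(1-\tau)+\xi$ and $\phi(\gamma)=\bar\gamma(\bar\gamma-q)$, where $\bar\gamma=\min(\gamma,4)$. There are $a\in[2-\xi,2)$ and $d_1$ with the following property. For $d\ge d_1$ and each nonzero $v\in\mathbb R^d$, there is a unit vector $n=n(v)$ such that, for all $j$ and $\gamma\ge0$, the point*
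$$v^+=v-\gamma v_j(I-\tau nn^\top)e_j$$
*satisfies*
$$\log V(v^+)-\log V(v)\ge\pi_j\,\phi(\gamma),$$
*where $V(v)=\sum_i|v_i|^a$ and $\pi_j=|v_j|^a/V(v)$.*

*Proof.* By changing signs of coordinates and scaling, assume that $v\ge0$ and $V(v)=1$. The case $v_j=0$ is trivial. Put $y=(v_i^{a-1})_i$ and $\omega=\xi/32$. Let $n$ be the normalization of

$$y/\|y\|+\omega\theta+\omega(\sqrt{\pi_i})_i.$$

This vector has norm at most $1+2\omega\le2$. Hence

$$n_j\langle n,y\rangle\ge(1-4\omega)y_j,\qquad n_i\ge\frac\omega{2\sqrt d},\qquad n_j\ge\frac\omega2\sqrt{\pi_j}.$$

Let $q_0=q-3\xi/4<3$. The first inequality gives $a\langle y,v^+-v\rangle\ge-\gamma q_0\pi_j$. Apply convexity of $|\cdot|^a$ to the coordinates other than $j$, and keep the exact remainder for coordinate $j$. This gives

$$V(v^+)\ge1+\pi_j\big[-\gamma q_0+\psi\big(\gamma(1-\tau n_j^2)\big)\big],\tag{6}$$

where $\psi(u)=|1-u|^a-1+au\ge0$. Put $\gamma_0=\xi/20$.

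*Case 1: $\gamma\le\gamma_0$.* Use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. Then (6) gives $\log V(v^+)\ge-\pi_j\gamma(q_0+9\gamma)$. This is at least $\pi_j\phi(\gamma)$, because $10\gamma\le3\xi/4$.

*Case 2: $\gamma_0\le\gamma\le4$ and $n_j\le\nu$, for a constant $\nu$ chosen now.* Here $\pi_j\le4\nu^2/\omega^2$. As $a\to2$ and $\nu\to0$, the bracket in (6) tends uniformly to $\gamma^2-\gamma q_0$. Also $\log(1+\pi_ju)/\pi_j\to u$ uniformly for bounded $u$. Fix $a\in[2-\xi,2)$ and $\nu>0$ so that the two errors total at most $3\xi\gamma_0/4$. The claim follows, and these choices do not depend on $d$ or $v$.

*Case 3: $\gamma_0\le\gamma\le4$ and $n_j>\nu$.* Every coordinate $i\ne j$ increases by at least $Cv_j/\sqrt d$, where $C=\gamma_0\tau\nu\omega/2$. Since $(u+u')^a\ge u^a+u'^a$ for $u,u'\ge0$,

$$V(v^+)\ge1+\pi_jM,\qquad M=(d-1)C^ad^{-a/2}-1.$$

As $a<2$, we can choose $d_1$ so that $M\ge e^{16}$ for $d\ge d_1$. Concavity then gives $\log V(v^+)\ge\pi_j\log(1+M)\ge16\pi_j\ge\pi_j\phi(\gamma)$.

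*Case 4: $\gamma>4$.* The value $V(v^+)$ is convex in $\gamma$. It is larger at $\gamma=4$ than at $\gamma=0$, because $\phi(4)>0$. So it is nondecreasing for $\gamma\ge4$. ∎

For both parts of the theorem, take $\sigma<\lambda_1<\lambda<L$. Put $r=\lambda_1/\lambda$ and $\tau=1-r$, so that $q=2r+\xi$.

**Part (a).** Choose $\lambda_1$, $\lambda$ and $\xi$ so that $\gamma:=\eta\lambda^2>q$, which is possible because $\eta L^3>2\sigma$. Then $\phi:=\phi(\gamma)>0$. Prescribe $Q=\lambda I$ and $H_v=\lambda(I-\tau n(v)n(v)^\top)$. By Lemma 2 and convexity of the exponential,

$$\mathbb E\,\frac{V(v)}{V(v^+)}\le\frac1d\sum_je^{-\phi\pi_j}\le1-\frac{1-e^{-\phi}}d=:\frac1\rho.$$

By Ville's inequality, with probability at least $1-\delta$ we have $V(v^t)\ge\delta\rho^tV(v^0)$ for all $t$. Let $X$ be the set of points that the model process can reach at some time $t$ while satisfying this inequality. It has finitely many points in each bounded set, so Lemma 1 finishes the proof.

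**Part (b).** Take $\xi\le r$ and $d\ge2d_1$. Split $v$ into two blocks $v_{(1)}$ and $v_{(2)}$, each of dimension at least $d_1$. Prescribe $Q=\operatorname{diag}(\lambda_1I,\lambda I)$, and let $H_v$ be block diagonal with blocks $\lambda(I-\tau n(v_{(i)})n(v_{(i)})^\top)$.

Write $\gamma=\eta_t\lambda^2$. A step has the form in Lemma 2, with parameter $r\gamma$ in the first block and $\gamma$ in the second. Hence the potential $U=\log V(v_{(1)})+r\log V(v_{(2)})$ satisfies, conditionally on the past,

$$\mathbb E\,U_{t+1}-U_t\ge\frac{\phi(r\gamma)+r\phi(\gamma)}d\ge-\frac{rq^2}{(1+r)d}.$$

To see the last inequality, note that for $\gamma\le4$ the numerator equals $r((1+r)\gamma^2-2q\gamma)$. For $\gamma>4$ it is at least $-q^2/4+4r>0$, since $q\le3r$.

Write $\frac12v^\top Qv=G_1+G_2$ according to the blocks. Start with each block a positive constant vector, scaled so that $G_2=rG_1$. The power mean inequality gives

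$$\frac{G_i(v^T)}{G_i(v^0)}\ge\left(\frac{V(v_{(i)}^T)}{V(v_{(i)}^0)}\right)^{2/a}.$$

By concavity of the logarithm,

$$\mathbb E\log\frac{(G_1+G_2)(v^T)}{(G_1+G_2)(v^0)}\ge\frac{2\,\mathbb E[U_T-U_0]}{a(1+r)}\ge-\frac{2rq^2}{a(1+r)^2}\cdot\frac Td.$$

As $r\downarrow1/\kappa$ and $\xi\to0$, the coefficient tends to $4/(\kappa(\kappa+1)^2)$, which is less than $4/\kappa^3$. Fix $r$ and $\xi$, depending only on $\kappa$, so that it is at most $4/\kappa^3$.

The rule sees only prescribed data, so the model process can reach only finitely many points in $T$ steps. None of them is zero, by Lemma 2. Apply Lemma 1 to this set, on which $G=G_1+G_2$, and then apply Jensen's inequality. ∎

### Proof of Theorem 5

The eigenvalues of the Hessian of $h(\|v\|)$ lie in $[0,1]$, so $g\in\mathcal G$. The hypothesis on $\eta$ gives $\kappa\ge2^{17}$ and $D:=\eta\sigma L\le2/\kappa$. For $r=\|v\|\ge2$ and $n=v/r$,

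$$c=\alpha n+\beta\mathbf 1,\qquad H=\sigma I+\frac\ell r(I-nn^\top),$$

where $\alpha=\ell+\sigma r$ and $\beta=\ell/(2\sqrt2)$. In particular $\|c\|\ge\ell/2$ there, so it suffices to bound the probability of entering the disk $r<2$.

First we show that some index $j$ satisfies $|c_j|\sqrt{1-n_j^2}\ge\ell/16$. Assume without loss of generality that $|n_1|\ge1/\sqrt2$, so that $|c_1|\ge\alpha/(2\sqrt2)$. If $\alpha|n_2|\ge\beta/2$, then $|c_1n_2|\ge\ell/16$. Otherwise $|c_2|\ge\beta/2$, and $|c_2n_1|\ge\ell/8$.

Since $Hv=\sigma v$,

$$\|v^+\|^2-r^2=-2\eta\sigma c_jv_j+\eta^2c_j^2\|He_j\|^2.$$

Suppose that $2\le r\le4$. Then $\|c\|\le2L$, so the first term is at least $-16D$. Also $\|He_j\|^2\ge\ell^2(1-n_j^2)/16$. For the index found above, the second term is therefore at least $\eta^2\ell^4/2^{12}\ge48D$. Hence $Z=(2/3)^{\|v\|^2/(16D)}$ satisfies

$$\mathbb E Z^+\le\tfrac12\big(\tfrac32+\tfrac49\big)Z\le Z.$$

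Suppose instead that $r>4$. Then $\|c\|\le Lr$, so $\|v^+\|\ge n^\top v^+\ge(1-D)r\ge3$. Thus $Z^+\le(2/3)^{9/(16D)}$, and the initial value of $Z$ obeys the same bound.

Stop the process when it first enters $r<2$. By the two cases, the stopped value of $Z$ at time $T$ has mean at most $(T+1)(2/3)^{9/(16D)}$. On entry, $Z\ge(2/3)^{4/(16D)}$. By Markov's inequality, the probability of entry by time $T$ is at most

$$(T+1)(2/3)^{5/(16D)}\le(T+1)e^{-1/(8D)}\le(T+1)e^{-\kappa/16}.\qquad∎$$
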